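# SEPARATING TECHNICAL CHANGE FROM SCALE ECONOMIES WITHOUT A FUNCTIONAL FORM WHEN INPUTS HAVE EXOGENOUS STOCHASTIC TRENDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Productivity studies must divide output growth between technical change and input growth, often from a single time series in which everything trends. This paper allows a different unknown production function in every period, each observed at one point. The functions are independent of the input shocks, with bounded elasticities and a mean-square bounded rate of shift. Input growth is a short-memory linear process whose shocks have four moments and a density of bounded variation.

When the log inputs are not cointegrated, we prove that the ordinary Cobb-Douglas regression in growth rates estimates the average elasticities and the average rate of technical change at the root-n rate, for any fixed number of inputs. When drift dominates input growth, the order of its error for technical change, including the dependence on multicollinearity, cannot be improved even if the Cobb-Douglas form is known to be true. Allowing cointegration, with bounded shocks, technical change can be estimated consistently if and only if no linear combination of log inputs is a nonzero linear trend plus a stationary error. With normal shocks and any square-summable memory, the same condition is necessary and sufficient for consistency of the Cobb-Douglas estimate.

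## 1. INTRODUCTION AND THE MODEL

Production theory distinguishes a movement along a production function from a shift of the function, and it needs no functional form to do so. Vinod and Ullah (1987) set out to measure both in the same spirit. They differentiated a kernel regression, and used the resulting elasticities to study scale economies in the Bell System and productivity in the U.S. railroads. Their theory concerns independent or stationary observations, whereas each application uses one trending time series. This paper asks when the measurement is possible with such data.

Let $y_t$ be log output and $x_t$ a vector of $p$ log inputs. We write

$$y_t=F_t(x_t),\qquad t=0,1,\ldots,n. \tag{1.1}$$

The functions $F_t$ are unknown and random, so they include any disturbance. We call the sequence $(F_t)$ the technology. A cost function is covered by letting $y_t$ be log cost and $x_t$ the log outputs and prices.

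The average elasticities are

$$\beta_n=\frac1n\sum_{t=1}^n\nabla F_t(x_t), \tag{1.2}$$

and their sum is the average scale elasticity. The average rate of technical change is

$$\tau_n=\frac1{2n}\sum_{t=1}^n\big[(F_t-F_{t-1})(x_{t-1})+(F_t-F_{t-1})(x_t)\big]. \tag{1.3}$$

This is the mean logarithm of the Malmquist index of Caves, Christensen and Diewert (1982). For a Cobb-Douglas function with neutral technical change,

$$\tau_n=(y_n-y_0)/n-\beta_n'(x_n-x_0)/n. \tag{1.4}$$

Caves, Christensen and Swanson (1980) use a year-by-year version of this accounting, with elasticities taken from cross sections.

Without cross sections the problem looks hopeless. Each $F_t$ is seen once, and half of the function values in (1.3) are never seen. If inputs always grow, no period resembles the counterfactual of unchanged inputs. Any data can be fitted by the constant functions $F_t\equiv y_t$, which attribute all growth to technical change. Diamond, McFadden and Rodriguez (1978) and Sato (1980) give classical results on the confounding of technical change with substitution and with scale.

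The constant functions, however, are built from the realized input path. We require the technology to be independent of the input shocks. The obstacle that remains is the following.

**DEFINITION.** A *clock* is a vector $w$ such that $w'(x_t-x_0)=t+U_t-U_0$, where $U_t$ is stationary with finite variance.

Under Assumptions A and B of Section 2 we obtain four results.

1. Averaged over time, every technology is linear along the stochastic trends, up to an error of order $n^{-1/2}$. If there is no clock, (1.4) holds to that order (Theorem 1).
2. If there is no clock, least squares on long differences estimates $\tau_n$ consistently. If moreover the inputs are not cointegrated, or are normal, first differences give the rate $n^{-1/2}$ for both $\tau_n$ and $\beta_n$ (Theorem 2).
3. When drift dominates, this rate for $\tau_n$ is optimal, as is its dependence on multicollinearity. With a clock and bounded shocks, no estimator is consistent (Theorem 3).
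4. For normal inputs, short memory can be dropped. The first-difference regression is then consistent for $\tau_n$ at every technology exactly when there is no clock (Theorem 4).

No neutrality, homogeneity, additivity or second derivative is assumed.

## 2. THE REGRESSION MODEL IN GROWTH RATES

Consider the Cobb-Douglas regression

$$\Delta y_t=\tau+\beta'\Delta x_t+\text{residual}. \tag{2.1}$$

White (1980) warned that least squares coefficients need not be derivatives of a nonlinear function. Three later lines of work bear on this warning.

First, Härdle and Stoker (1989) and Powell, Stock and Stoker (1989) estimate average derivatives at the root-n rate. They use independent observations from a density whose required smoothness increases with $p$.

Secondly, Yitzhaki (1996), Rambachan and Shephard (2021) and Kolesár and Plagborg-Møller (2025) show that a least squares slope is a weighted average of derivatives. The weights depend on the law of the regressor, and in the normal case the average is unweighted by the identity of Stein (1981). This is the work closest to ours. It gives no reason for the intercept in (2.1), which is an extrapolation to zero input growth, to measure technical change.

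Thirdly, Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009) treat kernel regression with nonstationary regressors that keep returning to the point of estimation. A random walk does not do so if it has a drift, or three or more dimensions. Results for several integrated regressors use further structure, such as a single index (Dong, Gao and Tjøstheim, 2016) or linearity with smoothly varying coefficients (Li, Phillips and Gao, 2020).

We suppose that

$$\Delta x_t=\mu+\xi_t,\qquad \xi_t=\sum_{j\ge0}A_je_{t-j}, \tag{2.2}$$

with $x_0$ fixed.

**Assumption A.** The shocks $e_t\in\mathbb R^p$ are i.i.d. with mean zero, covariance $I$ and finite fourth moments. Their density satisfies $\int|\varphi(z+b)-\varphi(z)|\,dz\le K_0|b|$ for all $b$. The matrix $A_0$ is nonsingular, and $\sum j^2|A_j|<\infty$.

Normal shocks qualify, and so do shocks uniform on a cube. We choose linear coordinates for $x$ in which $\mathrm{Var}(\xi_t)=I$. Then $1+|\mu|^2$ is the usual variance inflation factor of the intercept in (2.1). It is large when the inputs are nearly collinear with time.

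Fix a $\sigma$-field independent of all the shocks, and call anything measurable with respect to it *exogenous*.

**Assumption B.** The functions $F_t$, $t\geq 0$, are exogenous and continuously differentiable. For all $t$ and $x$,

$$|\nabla F_t(x)|\le M,\qquad|\mu'\nabla F_t(x)|\le M,\qquad E\sup_x|F_{t+1}(x)-F_t(x)|^2\le M^2. \tag{2.3}$$

We denote this class by $\mathcal F(M)$. The first two bounds limit the standard deviation and the mean of the contribution of one period's input growth, at given elasticities. For suitable $M$, the class contains $F_t(x)=f(x+a_t)+\varepsilon_t$ whenever $f$ has bounded continuous gradient and the exogenous $a_t,\varepsilon_t$ have increments bounded in mean square. It excludes forms with unbounded elasticities, such as a global translog.

Put $C=\sum_jA_j$, $B_j=-\sum_{i>j}A_i$ and $C_j=A_0+\cdots+A_j$. The Beveridge-Nelson (1981) decomposition is

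$$z_t:=x_t-x_0-\mu t=\pi_t+u_t,\qquad u_t=\sum_{j\ge0}B_je_{t-j},\qquad \pi_t=C\sum_{s=1}^te_s-u_0, \tag{2.4}$$

where $\sum j|B_j|<\infty$. Let $\mathcal S$ be the column space of $C$, and let $P$ be the orthogonal projection on it. The inputs are not cointegrated when $C$ is nonsingular.

A vector $w$ is a clock exactly when $C'w=0$ and $w'\mu=1$. Hence *there is no clock if and only if $\mu\in\mathcal S$*. For cointegrated inputs this is the deterministic cointegration restriction of Ogaki and Park (1997).

### 2.1 Brief Description of the Estimator

Let $\hat\beta_h$ be the least squares slope of $y_t-y_{t-h}$ on $x_t-x_{t-h}$ and a constant, for $t=h,\ldots,n$. Put

$$\hat\tau_h=(y_n-y_0)/n-\hat\beta_h'(x_n-x_0)/n. \tag{2.5}$$

For $h=1$ these are the slope and intercept of (2.1). They use no knowledge of $M$, the cointegrating rank or the law of the shocks.

## 3. PROPERTIES OF THE ESTIMATOR

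We write $\operatorname{avg}$ for $n^{-1}\sum_{t=1}^n$ and $\|\cdot\|$ for the $L^2$ norm. Positive constants $K$ and $c$ depend only on the $A_j$ and the law of the shocks. They do not depend on $n$, $\mu$ or the technology. The notation $X\approx Y$ means $\|X-Y\|\le Kn^{-1/2}$. In proofs we rescale so that $M=1$.

Starred variables are computed from an independent copy of the shocks, and $E^*$ integrates over that copy alone. Let $\mathcal G_t$ be generated by the exogenous variables and the shocks up to time $t$. Finally put $G_t(z)=F_t(x_0+\mu t+z)$, so that $y_t=G_t(z_t)$.

We begin with the known tools. Stein's identity says that if $(D,u)$ is centered normal and $r$ has bounded continuous gradient, then

$$E[D\,r(u)]=\mathrm{Cov}(D,u)\,E\nabla r(u).$$

Our first lemma is a discrete counterpart of the estimate of Davie (2007) for Brownian motion. Its proof extracts a coin toss from each shock, as in Mineka (1973). It then uses the forward and backward martingales of Lyons and Zheng (1988), a device that Shaposhnikov (2016) applied to Davie's estimate.

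**LEMMA 1.** *Under A, let $g_t$ be exogenous measurable functions with $|g_t|\le c_t$, where $c_t$ is exogenous and $\|c_t\|\le1$. For $a\in\mathcal S$,*

$$\big\|\operatorname{avg}[g_t(\pi_t+a)-g_t(\pi_t)]\big\|\le K(1+|a|)n^{-1/2}. \tag{3.1}$$

PROOF: Write $a=Cb$ with $|b|\le K|a|$. Translates of $g_t$ satisfy the hypothesis. By cutting $b$ into equal parts, it is therefore enough to obtain the bound $Kn^{-1/2}$ when $K_0|b|\le1$.

In that case $\min\{\varphi(z),\varphi(z+b)\}$ has integral at least $1/2$. Let $\lambda$ be its multiple with integral $1/2$. Then $\varphi(z)\ge[\lambda(z)+\lambda(z-b)]/2$. For $t\ge1$ we may thus represent

$$e_t=\zeta_t+\eta_t\epsilon_tb/2.$$

Here the pairs $(\zeta_t,\eta_t)$ are i.i.d., $\eta_t$ is 0 or 1 with equal probability, and the $\epsilon_t$ are independent fair signs, independent of the pairs. All are independent of $u_0$ and the exogenous variables.

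Let $T_0=0$, and let $T_1<T_2<\cdots$ be the times at which $\eta_t=1$. Then $Y_k=\epsilon_{T_1}+\cdots+\epsilon_{T_k}$ is a simple random walk. For $T_k\le t<T_{k+1}$ we have $\pi_t=\pi_t^\circ+Y_ka/2$, where $\pi_t^\circ$ does not involve the signs. Define

$$f_k(y)=\sum_{T_k\le t<T_{k+1},\ 1\le t\le n}g_t\big(\pi_t^\circ+(y+1)a/2\big).$$

Then $|f_k|\le\ell_k$, the corresponding sum of the $c_t$, and $E\ell_k^2\le E(T_{k+1}-T_k)^2=6$. The sum to be bounded is $\sum_{k=0}^n[f_k(Y_k+1)-f_k(Y_k-1)]$.

Condition on everything except the signs, so that the $f_k$ are fixed. Put $d_k=Y_{k+1}-Y_k$. Checking the two values of $d_k$ gives

$$\begin{aligned}f_k(Y_k+1)-f_k(Y_k-1)={}&2\Big(d_k-\frac{Y_{k+1}}{k+1}\Big)f_k(Y_{k+1})\\&-d_k[f_k(Y_k+1)+f_k(Y_k-1)]+\frac{2Y_{k+1}}{k+1}f_k(Y_{k+1}).\end{aligned}$$

By exchangeability, the first term has mean zero given $Y_{k+1},Y_{k+2},\ldots$. These terms are therefore orthogonal in $k$. The second terms are martingale differences. Removing the conditioning, each of these two sums has norm at most $2\sqrt{6(n+1)}$. The third sum has norm at most $\sum_{k=0}^n2\sqrt{6/(k+1)}\le4\sqrt{6(n+1)}$. ∎

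The next lemma says that, in a time average, short-run variables may be treated as independent of the trend. Let $v_t$ be a fixed function of $(e_{t+j})_{j\in\mathbb Z}$. Put

$$v_t^q=E(v_t\mid e_{t-q+1},\ldots,e_{t+q}),\qquad[v]=\|v_t\|_4+\sup_{q\ge1}q\|v_t-v_t^q\|_4 .$$

We call $v_t$ *local* if $[v]<\infty$. Constants, $e_t$, $\xi_t$ and $u_t$ are local. So are their leads, lags and finite linear combinations.

**LEMMA 2.** *Under A, let $\psi_t$ and $v_t$ be local. Let $\Phi_t(z,v)$ be exogenous measurable functions that are 1-Lipschitz in $v$, with $|\Phi_t(z,0)|\le c_t$ and $c_t$ as in Lemma 1. Then*

$$\big\|\operatorname{avg}\{\psi_t\Phi_t(\pi_t,v_t)-E^*[\psi_0^*\Phi_t(\pi_t,v_0^*)]\}\big\|\le K[\psi](1+[v])n^{-1/2}. \tag{3.2}$$

PROOF: Rescale $\psi$ so that $[\psi](1+[v])=1$. For $q=1,2,4,\ldots$ put $\omega_t=(e_{t-q+1},\ldots,e_{t+q})$. Let $\Gamma_t^q(z,\omega_t)$ be

$$\psi_t^q\Phi_t(z,v_t^q)-\psi_t^{q/2}\Phi_t(z,v_t^{q/2})$$

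minus its mean over $\omega_t$ at fixed $z$. The second term is omitted when $q=1$. By Hölder's inequality,

$$|\Gamma_t^q(z,\omega)|\le(1+c_t)m(\omega),\qquad \|m(\omega_t)\|\le K/q.$$

The same estimate shows that $\sum_q\Gamma_t^q(\pi_t,\omega_t)$ converges in $L^2$ to the expression in braces in (3.2). Since $q^{-1/2}$ is summable over dyadic $q$, it is enough to prove

$$\Big\|\sum_{t=1}^n\Gamma_t^q(\pi_t,\omega_t)\Big\|\le K\sqrt{n/q}. \tag{3.3}$$

The terms with $t\le q$ contribute at most $K\min(n,q)/q\le K\sqrt{n/q}$.

For $t>q$, subtract the conditional mean given $\mathcal G_{t-q}$. The resulting terms have norm at most $K/q$, and are orthogonal when $2q$ or more periods apart. Their sum obeys (3.3).

It remains to sum the conditional means. We have $\pi_t=\pi_{t-q}+s(\omega_t)$, where $s(\omega_t)=C(e_{t-q+1}+\cdots+e_t)\in\mathcal S$. Because $\Gamma_t^q$ is centered, the conditional mean equals

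$$E^*\big[\Gamma_t^q(\pi_{t-q}+s(\omega^*),\omega^*)-\Gamma_t^q(\pi_{t-q},\omega^*)\big].$$

Apply Lemma 1 for each fixed $\omega^*$ and use Minkowski's inequality. The sum has norm at most $K\sqrt n\,E^*[m(\omega^*)(1+|s(\omega^*)|)]\le K\sqrt{n/q}$. ∎

Now define the average technology and its slope along the trends:

$$R(b)=\operatorname{avg}G_t(\pi_t+b),\qquad\gamma=P\nabla R(0).$$

Let $L_a$ be a constant bounding all $|a'\nabla G_t|$. We may always take $L_a=|a|$, and for $a=\pm\mu$ we may take $L_a=1$. Bounds at fixed $a$ and $b$ will be integrated under $E^*$ by Minkowski's inequality without further comment.

**LEMMA 3.** *Under A and B with $M=1$, for $a\in\mathcal S$ and $b\in\mathbb R^p$,*

$$\|R(b+a)-R(b)-\gamma'a\|\le K\{L_a(1+|a|)+|a|(1+|b|)\}n^{-1/2}. \tag{3.4}$$

*Moreover,*

$$\beta_n\approx E^*\nabla R(u_0^*),\qquad P\beta_n\approx\gamma. \tag{3.5}$$

PROOF: Apply Lemma 1 to $a'\nabla G_t(\cdot+b)$ with shifts $sa$, and integrate over $0\le s\le1$. This gives

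$$\|R(b+a)-R(b)-a'\nabla R(b)\|\le KL_a(1+|a|)n^{-1/2}. \tag{3.6}$$

For a unit vector $a\in\mathcal S$, Lemma 1 applied to $G_t(\cdot+b)-G_t(\cdot)$ gives

$$\|[R(b+a)-R(b)]-[R(a)-R(0)]\|\le K|b|n^{-1/2}.$$

Use (3.6) at $b$ and at $0$, and let $a$ run through an orthonormal basis of $\mathcal S$. We get

$$\|P\nabla R(b)-\gamma\|\le K(1+|b|)n^{-1/2}. \tag{3.7}$$

Together, (3.6) and (3.7) prove (3.4).

Next put $g_t(z)=E^*\nabla G_t(z+A_0e_1^*)$. This function is bounded, and it is $K$-Lipschitz by the condition on $\varphi$. The terms $\nabla G_t(z_t)-g_t(z_t-A_0e_t)$ are bounded martingale differences. Lemma 2 with $\psi_t=1$ and $v_t=u_t-A_0e_t$ therefore yields

$$\beta_n\approx E^*\nabla R\big(u_0^*+A_0(e_1^*-e_0^*)\big).$$

Now $A_0=B_0+C$. The part $C(e_1^*-e_0^*)$ lies in $\mathcal S$, and can be removed by Lemma 1 applied to translates of $\nabla G_t$. What remains is $u_0^*+B_0(e_1^*-e_0^*)$, which has the law of $u_0^*$. This proves the first relation in (3.5). The second follows from (3.7). ∎

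We can now state the main results.

**THEOREM 1.** *Under A and B, for every $a\in\mathcal S$,*

$$\big\|\operatorname{avg}[F_t(x_t+a)-F_t(x_t)]-\beta_n'a\big\|\le KM(1+|a|)^2n^{-1/2}. \tag{3.8}$$

*If there is no clock, then also*

$$\big\|\tau_n-[(y_n-y_0)/n-\beta_n'\mu]\big\|\le KM(1+|\mu|)n^{-1/2}. \tag{3.9}$$

PROOF: By Lemma 2, the average in (3.8) is within $K(1+|a|)n^{-1/2}$ of $E^*[R(u_0^*+a)-R(u_0^*)]$. Now (3.4) and (3.5) give (3.8).

From (1.3),

$$(y_n-y_0)/n-\tau_n=\tfrac12\operatorname{avg}[F_t(x_t)-F_t(x_{t-1})+F_{t-1}(x_t)-F_{t-1}(x_{t-1})].$$

Shift the index in the last two terms. The two end terms have norm at most $K$, so

$$(y_n-y_0)/n-\tau_n\approx\tfrac12\operatorname{avg}[G_t(z_{t+1}+\mu)-G_t(z_{t-1}-\mu)]. \tag{3.10}$$

Apply Lemma 2 to $\Phi_t(z,(v,\bar v))=\frac12[G_t(z+v+\mu)-G_t(z+\bar v-\mu)]$. By (2.3), $|\Phi_t(z,0)|\le1$ whatever $\mu$ may be. Hence the right side of (3.10) is, up to $Kn^{-1/2}$,

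$$\tfrac12E^*[R(u_1^*+Ce_1^*+\mu)-R(u_{-1}^*-Ce_0^*-\mu)].$$

Since $\mu\in\mathcal S$, we may use (3.4), first with $a=\pm\mu$ and then with $a=Ce_1^*$ and $a=-Ce_0^*$. Up to $K(1+|\mu|)n^{-1/2}$, the last display equals

$$\gamma'\mu+\tfrac12E^*[\gamma'C(e_1^*+e_0^*)+R(u_1^*)-R(u_{-1}^*)].$$

The expectation vanishes because the shocks are centered and $u_t$ is stationary. Finally, $\|\gamma'\mu-\beta_n'\mu\|\le K|\mu|n^{-1/2}$ by (3.5). ∎

**THEOREM 2.** *Under A and B the following hold, uniformly over $\mathcal F(M)$ and the drifts $\mu$ concerned.*

*(a) If $C$ is nonsingular or the shocks are normal, then*

$$\hat\beta_1-\beta_n=O_p(Mn^{-1/2}). \tag{3.11}$$

*If in addition there is no clock, which is automatic for nonsingular $C$, then*

$$\hat\tau_1-\tau_n=O_p\big(M(1+|\mu|)n^{-1/2}\big). \tag{3.12}$$

*(b) If there is no clock and $h=\lceil\log n\rceil$, then $\hat\tau_h-\tau_n=O_p(M(1+|\mu|)/h)$, for every rank of $C$ and every shock law allowed by A.*

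PROOF: Put $D_t=\xi_t+\cdots+\xi_{t-h+1}$ and $s_t=C(e_t+\cdots+e_{t-h+1})$. Then $D_t=s_t+u_t-u_{t-h}$. The matrix $V=\mathrm{Var}(D_t)$ is at least $A_0A_0'$, so $|V^{-1}|\le K$. Also $\|y_t-y_{t-h}\|\le Kh$.

The sequences $D_t$, $D_{t+h}$ and $s_t$ all satisfy $[\,\cdot\,]\le Kh^2$. In this proof, therefore, $\approx$ and $O_p$ may hide a fixed power of $h$, while $K$ remains free of $h$. Such a power is harmless for $h=1$ and for $h=\lceil\log n\rceil$. It also absorbs the $O(h)$ end terms that arise when we shift a sum.

Lemma 2, with $\Phi_t$ constant or a coordinate of $v$, shows that the sample mean and covariance of $D_t$ are within $O_p(n^{-1/2})$ of $0$ and $V$. Hence

$$\hat\beta_h=V^{-1}J+O_p(n^{-1/2}),\qquad J=n^{-1}\sum_{t=h}^nD_t(y_t-y_{t-h}).$$

Write

$$\begin{aligned}y_t-y_{t-h}={}&[G_t(\pi_t+u_t)-G_t(\pi_t-s_t)]+(G_t-G_{t-h})(\pi_{t-h})\\&-[G_{t-h}(\pi_{t-h}+u_{t-h})-G_{t-h}(\pi_{t-h})].\end{aligned}$$

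Multiply by $D_t$ and apply Lemma 2 to each of the three parts, shifting the index by $h$ in the last two. For the middle part, $\|\sup_z|G_{t+h}(z)-G_t(z)|\|\le2h$, and its contribution is $\approx0$ because $ED_t=0$. Thus

$$J\approx E^*\{D_0^*[R(u_0^*)-R(-s_0^*)-R(u_{-h}^*)+R(0)]\}.$$

By (3.4) we may replace $R(0)-R(-s_0^*)$ by $\gamma's_0^*$. With $r(b)=R(b)-R(0)-\gamma'b$, this gives

$$J\approx V\gamma+\rho,\qquad\rho=E^*\{D_0^*[r(u_0^*)-r(u_{-h}^*)]\}. \tag{3.13}$$

*Nonsingular $C$.* Here $\mathcal S=\mathbb R^p$. So $\rho\approx0$ by (3.4), and $\gamma\approx\beta_n$ by (3.5). This proves (3.11).

*Normal shocks.* Stein's identity and (3.5) give

$$\rho\approx\mathrm{Cov}(D_0,u_0-u_{-h})(\beta_n-\gamma)=[V-\mathrm{Cov}(D_0,s_0)](\beta_n-\gamma).$$

Since $s_0\in\mathcal S$, we have $\mathrm{Cov}(D_0,s_0)=\mathrm{Cov}(D_0,s_0)P$. Since $P(\beta_n-\gamma)\approx0$, it follows that $J\approx V\beta_n$. Again (3.11) holds.

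*The general case.* The function $r$ is 2-Lipschitz, and $u_0^*-B_je_{-j}^*$ is independent of $e_{-j}^*$. Hence

$$|E^*[e_{-j}^*r(u_0^*)]|\le2p|B_j|.$$

For $u_{-h}^*$ the corresponding expectation is zero when $j<h$, and at most $2p|B_{j-h}|$ in size otherwise. The coefficient of each shock in $D_0$ has norm at most $\sum|A_i|$. Therefore $|\rho|\le K$.

Also $V=hCC'+Q$ with $|Q|\le K$, because $\sum|B_j|<\infty$. If $\mu\in\mathcal S$, choose $w$ with $hCC'w=\mu$ and $|w|\le K|\mu|/h$. Then $V^{-1}\mu=w-V^{-1}Qw$, so $|V^{-1}\mu|\le K|\mu|/h$. By (3.13) and (3.5),

$$|\mu'(\hat\beta_h-\beta_n)|\le K|\mu|/h+O_p(|\mu|n^{-1/2}).$$

Finally, $(x_n-x_0)/n=\mu+O_p(n^{-1/2})$. When there is no clock, (2.5) and (3.9) give

$$\hat\tau_h-\tau_n=-\mu'(\hat\beta_h-\beta_n)+O_p\big((1+|\mu|)n^{-1/2}\big).$$

This yields (3.12) and part (b). ∎

We next ask what any estimator could achieve, even one that knows the law of the inputs.

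**THEOREM 3.** *Assume A, and let $T_n$ be any estimator.*

*(a) Let $|\mu|\ge1$ and $n\ge K$. There is a Cobb-Douglas technology in $\mathcal F(M)$, with neutral technical change, for which*

$$\Pr\Big\{|T_n-\tau_n|\ge\frac M{16}\min\big(1,|\mu|n^{-1/2}\big)\Big\}\ge\frac14. \tag{3.14}$$

*(b) Let the shocks be bounded. If there is a clock, there are two technologies in $\mathcal F(M)$ such that $T_n-\tau_n$ cannot tend to zero in probability under both. Consequently, with bounded shocks, an estimator consistent throughout $\mathcal F(M)$ exists if and only if there is no clock.*

*(c) Let the shocks be normal, and let $\delta=|\mu-P\mu|\ge1$. For every $n\le\frac14\exp(c\delta^2)$, some technology in $\mathcal F(M)$ has $\Pr\{|T_n-\tau_n|\ge M/6\}\ge1/4$.*

PROOF: (a) Put $\theta=\frac14\min(1,|\mu|n^{-1/2})$. Let $\varepsilon_t$ be an exogenous random walk with $\varepsilon_0=0$ and $N(0,1/4)$ steps. Compare

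$$F_t(x)=\varepsilon_t\qquad\text{and}\qquad F_t(x)=\varepsilon_t+\theta\big[\mu'(x-x_0)/|\mu|^2-t\big].$$

Both belong to $\mathcal F(1)$. The Kullback-Leibler divergence between the two laws of the data is $2n\theta^2/|\mu|^2\le1/8$. By Pinsker's inequality their total variation distance is at most $1/4$.

Under the first technology, $\tau_n=y_n/n$. Under the second,

$$\tau_n=y_n/n-\theta-\theta\mu'z_n/(n|\mu|^2).$$

Since $\|z_n\|\le K\sqrt n$, this is at most $y_n/n-\theta/2$ with probability at least $3/4$, once $n\ge K$.

Consider the event $|T_n-y_n/n|<\theta/4$. If its probability under the first technology is at most $3/4$, then (3.14) holds there. Otherwise its probability under the second is at least $1/2$, and (3.14) holds under the second.

(b) Let $w$ be a clock and $U_t=w'u_t$. Let $U_-$ and $U_+$ be the essential infimum and supremum of $U_t$, which are finite, and put $d=U_+-U_-$. Choose a smooth function $\chi$ that vanishes on $(-\infty,d]$, is positive beyond $d$, and satisfies $0\le\chi'\le1/\max(1,|w|)$. The technology

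$$F_t(x)=\chi\big(w'(x-x_0)-t\big)$$

belongs to $\mathcal F(1)$. It gives $y_t=\chi(U_t-U_0)=0$ for all $t$, exactly as $F_t\equiv0$ does. However, it has

$$\tau_n=-\tfrac12\operatorname{avg}\chi(U_t-U_0+1).$$

The event $U_0\le U_-+1/4$ has positive probability. On it, the ergodic theorem gives

$$\limsup\tau_n\le-\tfrac12\chi(d+\tfrac12)\Pr\{U_0\ge U_+-\tfrac14\}<0.$$

Since $F_t\equiv0$ has $\tau_n=0$, no estimator is consistent at both. The converse is Theorem 2(b).

(c) The vector $w=(\mu-P\mu)/\delta^2$ is a clock with $|w|=1/\delta$. Let $\chi$ be a smooth staircase with $0\le\chi'\le3$, equal to $k$ on $[k-\frac14,k+\frac14]$ for each integer $k$. The technologies $F_t(x)=\chi(w'(x-x_0))/3$ and $F_t(x)=t/3$ belong to $\mathcal F(1)$. They have $\tau_n=0$ and $\tau_n=1/3$, respectively.

They generate the same data whenever $\max_{t\le n}|w'(u_t-u_0)|\le1/4$. By the normal tail bound, this event has probability at least $1-2n\exp(-c\delta^2)\ge1/2$. On it, $T_n$ is at least $1/6$ from one of the two values. ∎

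The last theorem removes the short-memory requirement for normal inputs.

**THEOREM 4.** *Assume B, and assume A with normal shocks and with $\sum j^2|A_j|<\infty$ weakened to $\sum|A_j|^2<\infty$. Fix $\mu$, and put*

$$\sigma^2=\inf\Big\{\sum_{j\ge0}|C_j'w|^2:\ w'\mu=1\Big\}\in(0,\infty].$$

*Then $\sigma^2=\infty$ exactly when there is no clock. Uniformly over $\mathcal F(M)$,*

$$\hat\beta_1-\beta_n=o_p(1),\qquad|\hat\tau_1-\tau_n|\le\frac M{6\sigma^2}+o_p(1). \tag{3.15}$$

*Further, $\hat\tau_1-\tau_n\to0$ in probability for every technology in $\mathcal F(M)$ if and only if there is no clock.*

PROOF: Put $W_q=\sum_{j<q}C_jC_j'$. For $t>q$, the law of $z_t$ given $\mathcal G_{t-q}$ is normal with covariance $W_q$. So a clock has $\sum|C_j'w|^2<\infty$. Conversely, if this sum is finite, then $U_t=\sum_jw'C_je_{t-j}$ is stationary and $w'z_t=U_t-U_0$. This proves the first claim.

Next,

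$$\mu'W_q^{-1}\mu=1/\min\{w'W_qw:w'\mu=1\}\downarrow\sigma^{-2}. \tag{3.16}$$

Indeed, the minima increase to a limit no larger than $\sigma^2$. If the limit is finite, the minimizers are bounded because $W_q\ge A_0A_0'$. Any limit point of them then shows that the limit equals $\sigma^2$ and that the infimum is attained. (If $\mu=0$, read all terms in (3.16) as zero.)

We use the following fact repeatedly. If $X_t$ is $\mathcal G_{t+1}$-measurable and bounded in $L^2$, then for fixed $q$,

$$\big\|\operatorname{avg}[X_t-E(X_t\mid\mathcal G_{t-q})]\big\|\to0, \tag{3.17}$$

because terms more than $q$ periods apart are orthogonal.

*The slope.* Let $\xi_t^q=\sum_{j<q}A_je_{t-j}$ and $C_{-1}=0$. For $t>q$, Stein's identity gives

$$E(\xi_t^q\Delta y_t\mid\mathcal G_{t-q})=\sum_{j<q}A_jE\big[C_j'\nabla G_t(z_t)-C_{j-1}'\nabla G_{t-1}(z_{t-1})\mid\mathcal G_{t-q}\big].$$

By (3.17), $\operatorname{avg}\xi_t^q\Delta y_t=\sum_{j<q}A_jA_j'\beta_n+o_p(1)$. As $q\to\infty$, we have $\|\xi_t-\xi_t^q\|\to0$ and $\sum_{j<q}A_jA_j'\to I$, while $\|\Delta y_t\|\le K$. The sample mean and covariance of $\xi_t$ converge by the ergodic theorem. Hence $\hat\beta_1-\beta_n=o_p(1)$.

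*The intercept.* Relation (3.10) did not use short memory. We show that $z_{t\pm1}$ may be replaced in it by $z_t$. Given $\mathcal G_{t-q}$, represent the two normal laws by means of a common standard normal vector. Since $G_t$ is 1-Lipschitz and the matrix square root is monotone,

$$\big|E[G_t(z_{t\pm1}\pm\mu)-G_t(z_t\pm\mu)\mid\mathcal G_{t-q}]\big|\le|E(z_{t\pm1}-z_t\mid\mathcal G_{t-q})|+\operatorname{tr}\big(W_{q+1}^{1/2}-W_{q-1}^{1/2}\big).$$

The first term on the right tends to zero in $L^2$ as $q\to\infty$. Square summability gives $|C_j|=o(\sqrt j)$, so $\operatorname{tr}W_q^{1/2}=o(q)$. The second term therefore tends to zero along a subsequence of $q$. By (3.17) the replacement is valid, and

$$\hat\tau_1-\tau_n=\operatorname{avg}\Big\{\tfrac12[G_t(z_t+\mu)-G_t(z_t-\mu)]-\mu'\nabla G_t(z_t)\Big\}+o_p(1). \tag{3.18}$$

Put $k(s)=E[\mu'\nabla G_t(z_t+s\mu)\mid\mathcal G_{t-q}]$. Differentiating the normal density twice, and using $E|N(0,1)^2-1|<1$, gives $|k''|\le\mu'W_q^{-1}\mu$. The conditional mean of the braces in (3.18) is $\frac12\int_{-1}^1[k(s)-k(0)]\,ds$. Its absolute value is thus at most $\mu'W_q^{-1}\mu/6$. Now (3.16) and (3.17) prove (3.15).

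*Necessity.* If $\sigma^2<\infty$, let $w$ attain it. Take $G_t(z)=\theta\lambda^{-1}\sin(\lambda w'z)$, with $\theta=1/\max(1,|w|)$ and $\lambda>0$. This technology belongs to $\mathcal F(1)$. By (3.18) and the ergodic theorem,

$$\hat\tau_1-\tau_n\to\theta\Big(\frac{\sin\lambda}\lambda-1\Big)e^{-\lambda^2\sigma^2/2}\cos(\lambda U_0) \tag{3.19}$$

in probability. The limit is nonzero almost surely. ∎

**REMARK 1.** Let $1\le|\mu|\le\sqrt n$. In the cases covered by (3.12), the upper bound and the lower bound (3.14) are both of order $M\{(1+|\mu|^2)/n\}^{1/2}$. The nonparametric cost of multicollinearity is thus the textbook variance inflation factor. Knowledge of the functional form can improve only the constant. The number of inputs also enters only through the constant.

**REMARK 2.** With nonsingular $C$, the weighting found by Yitzhaki (1996) has no effect in large samples. Skewed, bounded and normal shocks all lead to the unweighted average (1.2). The reason is (3.8): the averaged response is linear, so it does not matter which sizes of shock receive weight.

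**REMARK 3.** For the elasticities, some endogeneity can be allowed. Let $C$ be nonsingular, and let the observed inputs be $x_t+\nu_t$. Here $\nu_t$ is exogenous in our sense, so it may depend freely on the technology, and $\|\Delta\nu_t\|$ is bounded. Then $F_t(\cdot+\nu_t)$ satisfies B with a larger $M$.

Let $\psi_t$ be a centered local instrument vector with $E\psi_t\xi_t'$ nonsingular. The derivation of (3.13), with $\psi_t$ as the multiplier, gives $\operatorname{avg}\psi_t\Delta y_t=E(\psi_t\xi_t')\beta_n+O_p(n^{-1/2})$. Lemma 2 gives $\operatorname{avg}\psi_t\Delta\nu_t'=O_p(n^{-1/2})$. Hence every such instrumental variables regression estimates the same average elasticities at the root-n rate.

## 4. EXAMPLES

Our first example concerns a question of the kind raised by the Bell System divestiture. Suppose that the log inputs are not cointegrated, and that all inputs had been halved in every period. No such point $(t,x)$ is in the sample. Nevertheless, (3.8) and (3.11) show that the average loss of log output is $\log2$ times the scale elasticity estimated from (2.1), with error $O_p(n^{-1/2})$.

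Suppose instead that log capital and log labor share one stochastic trend, so that their difference is $gt$ plus a stationary error. If $g=0$, there is no clock, and Theorem 2 estimates technical change despite the collinearity. If $g\ne0$, the capital-labor ratio keeps time. With bounded shocks, Theorem 3(b) then rules out every estimator. The condition separating these cases involves the inputs alone.

### 4.1 A CES Function

Let $x_t$ be a standard normal random walk in $\mathbb R^2$ without drift, and let

$$F_t(x)=-\log(e^{-x_1}+e^{-x_2})=\tfrac12(x_1+x_2)-\log\big(2\cosh\tfrac12(x_1-x_2)\big).$$

Then $\tau_n=0$. Write $d_t$ for the difference of the two log inputs. By (3.11),

$$n\hat\tau_1=-\tfrac12|d_n|+\tfrac12d_n\operatorname{avg}\tanh(d_t/2)+O_p(1).$$

Let $Z$ be a standard Brownian motion. Since $Z$ spends zero time at the origin, Donsker's theorem gives

$$\sqrt n\,\hat\tau_1\Rightarrow-\frac1{\sqrt2}\Big\{|Z(1)|-Z(1)\int_0^1\operatorname{sign}Z(s)\,ds\Big\}. \tag{4.1}$$

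The limit is negative almost surely. The root-n rate therefore does not bring asymptotic normality with it, even for a CES function.

### 4.2 Nearly Integrated and Fractional Inputs

Let $p=1$ and $\mu\ge1$. Let $x_t-x_0-\mu t$ be the change since time zero in a stationary normal first-order autoregression with root $\alpha\in(0,1)$. Our normalization gives $\sigma^2=1/[2\mu^2(1-\alpha)]$. By (3.15), the asymptotic error of $\hat\tau_1$ is at most

$$M\mu^2(1-\alpha)/3.$$

When $\sigma\ge1$, taking $\lambda=1/\sigma$ in (3.19) shows that this order is attained. The error thus vanishes continuously as the root approaches one.

If instead the input is normal and fractionally integrated of order $d$, with $1/2\le d<3/2$, then $C_j$ is of order $j^{d-1}$. There is no clock, and the Cobb-Douglas regression is consistent throughout $\mathcal F(M)$.

## 5. FINAL REMARKS

Trends prevent a kernel estimator from revisiting any point of the production function. For average elasticities and average technical change, stochastic trends are an advantage. They spread the inputs so widely that the curvature of the technology averages out, and the simplest regression then measures nonparametric quantities. With bounded shocks, the exact limit to this possibility is a combination of inputs that keeps time.

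The results concern averages, and say nothing about the elasticity at a given date. They rely on independence between the technology and the input shocks, which is most natural for the cost function of a regulated firm facing given demands and prices. For cointegrated, non-normal inputs we have proved consistency but not the root-n rate. In view of (4.1), confidence intervals that do not use a known bound $M$ also require further work.

## REFERENCES

Beveridge, S. and C.R. Nelson, 1981, A new approach to decomposition of economic time series into permanent and transitory components with particular attention to measurement of the business cycle, Journal of Monetary Economics, 7, 151-174.

Caves, D.W., L.R. Christensen and W.E. Diewert, 1982, The economic theory of index numbers and the measurement of input, output, and productivity, Econometrica, 50, 1393-1414.

Caves, D.W., L.R. Christensen and J.A. Swanson, 1980, Productivity in U.S. railroads, 1951-1974, Bell Journal of Economics, 11, 166-181.

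Davie, A.M., 2007, Uniqueness of solutions of stochastic differential equations, International Mathematics Research Notices, rnm124.

Diamond, P., D. McFadden and M. Rodriguez, 1978, Measurement of the elasticity of factor substitution and bias of technical change, in M. Fuss and D. McFadden (eds.), Production economics, Vol. 2, Amsterdam: North-Holland.

Dong, C., J. Gao and D. Tjøstheim, 2016, Estimation for single-index and partially linear single-index integrated models, Annals of Statistics, 44, 425-453.

Härdle, W. and T.M. Stoker, 1989, Investigating smooth multiple regression by the method of average derivatives, Journal of the American Statistical Association, 84, 986-995.

Karlsen, H.A., T. Myklebust and D. Tjøstheim, 2007, Nonparametric estimation in a nonlinear cointegration type model, Annals of Statistics, 35, 252-299.

Kolesár, M. and M. Plagborg-Møller, 2025, Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly, arXiv:2411.10415.

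Li, D., P.C.B. Phillips and J. Gao, 2020, Kernel-based inference in time-varying coefficient cointegrating regression, Journal of Econometrics, 215, 607-632.

Lyons, T.J. and W. Zheng, 1988, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Astérisque, 157-158, 249-271.

Mineka, J., 1973, A criterion for tail events for sums of independent random variables, Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete, 25, 163-170.

Ogaki, M. and J.Y. Park, 1997, A cointegration approach to estimating preference parameters, Journal of Econometrics, 82, 107-134.

Powell, J.L., J.H. Stock and T.M. Stoker, 1989, Semiparametric estimation of index coefficients, Econometrica, 57, 1403-1430.

Rambachan, A. and N. Shephard, 2021, When do common time series estimands have nonparametric causal meaning?, Working paper, Harvard University.

Sato, R., 1980, The impact of technical change on the holotheticity of production functions, Review of Economic Studies, 47, 767-776.

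Shaposhnikov, A.V., 2016, Some remarks on Davie's uniqueness theorem, Proceedings of the Edinburgh Mathematical Society, 59, 1019-1035.

Stein, C.M., 1981, Estimation of the mean of a multivariate normal distribution, Annals of Statistics, 9, 1135-1151.

Vinod, H.D. and A. Ullah, 1987, Flexible production function estimation by nonparametric kernel estimators, Technical Report 18, Centre for Decision Sciences and Econometrics, University of Western Ontario.

Wang, Q. and P.C.B. Phillips, 2009, Structural nonparametric cointegrating regression, Econometrica, 77, 1901-1948.

White, H., 1980, Using least squares to approximate unknown regression functions, International Economic Review, 21, 149-170.

Yitzhaki, S., 1996, On using linear regressions in welfare economics, Journal of Business and Economic Statistics, 14, 478-486.
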